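\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}

\title{The Bayesian Weak Regret of Dueling Bandits\\ with Dependent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weak regret in dueling bandits when each of $N$ arms has a feature vector in $\R^d$, utility is linear, and the user's preference vector is uniform on the sphere. The better arm wins each duel with probability at least $p>1/2$. For every fixed $d$, we determine the optimal Bayesian regret over an infinite horizon, for the worst set of arms, up to constants that depend only on $d$. In units of $(2p-1)^{-2}$, utility-based weak regret is $\Theta(1)$ for $d\le5$, $\Theta(\log\log N)$ for $d=6$, and $\Theta(\log N)$ for $d\ge7$. Thus regret can be made independent of both the horizon and the number of arms exactly when $d\le5$. Binary weak regret is $\Theta(\log N)$ for $d\le4$ and $\Theta(N^{(d-4)/(d-2)})$ for $d\ge5$. Earlier horizon-free bounds for arbitrary arms grow at least linearly in $N$.
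\end{abstract}

\section{Introduction}

In a dueling bandit problem, a learner repeatedly offers two arms to a user and sees a noisy indication of which one she prefers. Under weak regret the learner is charged only for the better of the two. This suits a recommender system, which has served its user once her favorite item is on display. It also makes some exploration free, because a learner who holds the best arm can test it against other arms forever at no cost.

Dueling bandits go back to \citet{yj}, and weak regret to \citet{ybkj}. Strong regret, which charges for both arms, must grow logarithmically with the horizon $T$ \citep{komiyama}, but weak regret can stay bounded. For $N$ totally ordered arms, Winner Stays has weak regret $O(N\log N)$ \citep{ws}. The optimal order for arms without features is now known to be $N$ \citep{saad,wangding}.

\citet{cf} asked how to exploit arm features, which let one duel inform us about other pairs. Their algorithm, Comparing The Best (CTB), keeps a score for each feasible ranking of the arms. They interpret the scores as a posterior distribution, and their experiments with a uniform prior in two dimensions show substantial gains from using the features. Their guarantee does not reflect these gains. It is constant in $T$, but for linear utility in $d$ dimensions it is of order $N^{2d+2}$, which is worse than ignoring the features. This leaves open how much the dependence between arms is worth to a Bayesian learner.

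We answer this question for linear utility in every fixed dimension. We treat both notions of regret used by \citet{cf}: utility-based regret, which charges the utility lost, and binary regret, which charges $1$ whenever the best arm is not shown. For the worst set of $N$ arms, the optimal expected regret over an infinite horizon is $(2p-1)^{-2}$ times the following, where $p$ is the smallest probability with which a better arm wins a duel.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $2\le d\le4$ & $d=5$ & $d=6$ & $d\ge7$\\
\midrule
Utility-based & $\Theta(1)$ & $\Theta(1)$ & $\Theta(\log\log N)$ & $\Theta(\log N)$\\
Binary & $\Theta(\log N)$ & $\Theta(N^{1/3})$ & $\Theta(N^{1/2})$ & $\Theta(N^{(d-4)/(d-2)})$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds assume no margin, separation or randomness of the arms, and the lower bounds hold even without noise. Averaging over the user is essential. For the worst preference vector, binary regret is of order $N$ as soon as $d\ge3$ (Theorem~\ref{thm:lowbin}), so the features are then of no help.

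One geometric fact explains both thresholds. The preference vectors for which a given arm is best form a convex cone. About $h$ well-chosen opponents describe this cone to relative accuracy $h^{-2/(d-2)}$. Hence a suboptimal arm beats all of them with prior probability about $h^{-2/(d-2)}$, and when it does, it is suboptimal by about $h^{-2/(d-2)}$. The sum over $h$ of the first quantity begins to diverge at $d=4$. The sum of their product begins to diverge at $d=6$. From that dimension on, it pays to spend some duels on two arms that may both be poor, in order to shorten the later search.

Several other lines of work use features. Linear dueling bandits with a smooth link function have regret bounds of order $\sqrt T$ \citep{saha,bengs,benyahmed}. In contextual recommendation, horizon-free regret is possible, but the learner is told the best arm after each round \citep{gollapudi,cai}. Closest to us is work on the number of comparisons needed to learn. \citet{jn} rank $N$ objects with $O(d\log N)$ comparisons on average when all feasible rankings are equally likely. That prior depends on the arms, and our lower bounds show that a prior on the preference vector behaves differently. \citet{klmz} and \citet{cohenaddad} obtain small query bounds when the features have bounded precision or a margin. \citet{klmz} also show that, in the worst case, some such assumption is needed already in $\R^3$.

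Our algorithms combine known tools: multiplicative weights for noisy search \citep{horstein,nowak,ek}, testing a central hypothesis until a counterexample appears \citep{mt}, keeping the winner of a duel \citep{ws}, and approximating convex bodies by polytopes \citep{dudley}.

Section~\ref{sec:form} states the problem. Section~\ref{sec:alg} gives one algorithm for each kind of regret, and Section~\ref{sec:upper} bounds their regret. Section~\ref{sec:lower} proves matching lower bounds and states the main result, Theorem~\ref{thm:main}.

\section{Problem Formulation}\label{sec:form}

Fix $d\ge2$. The arms form a set $\A$ of $N\ge2$ distinct vectors in the unit ball of $\R^d$. The preference vector $\theta$ is drawn from the uniform distribution $\nu$ on the unit sphere, and arm $a$ has utility $\theta\cdot a$. Ties have probability zero and we ignore them. The \emph{gap} of arm $x$ is $g(x)=\max_{a\in\A}\theta\cdot(a-x)\le2$.

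At each time $t$, a policy pulls two distinct arms $X_{t,0},X_{t,1}$ and observes which one wins. Given $\theta$, the past and the pair, the arm with larger utility wins with probability at least $p\in(1/2,1]$. The exact probability is unknown and may depend on all three. The policy knows $\A$ and $p$, and may randomize. We write $\gamma=2p-1$.

The utility-based and binary weak regrets are
\[
R^u=\sum_{t=1}^\infty r(t),\qquad R^b=\sum_{t=1}^\infty\one\{r(t)>0\},\qquad\text{where } r(t)=\min\{g(X_{t,0}),g(X_{t,1})\}.
\]
We study
\[
V^u(N,p)=\sup_{|\A|=N}\ \inf_{\text{policy}}\ \sup_{\text{noise}}\ \E[R^u],
\]
and $V^b(N,p)$, which is defined in the same way from $R^b$. The expectation includes the draw of $\theta$. Since regret is nonnegative, our upper bounds extend to any prior whose density with respect to $\nu$ is bounded above, and our lower bounds to any prior whose density is bounded away from zero. In each case the regret bound is multiplied by the density bound.

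Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. The same convention applies to $O(\cdot)$ and $\Theta(\cdot)$. We put
\[
n=d-1,\qquad \alpha=\frac{2}{\max\{d-2,1\}}.
\]

\section{The CTL and CTI Algorithms}\label{sec:alg}

This section describes \emph{Challenging The Leader} (CTL), for binary regret, and \emph{Challenging The Incumbent} (CTI), for utility-based regret. Both are built from matches, cells and challenger lists, which we define first.

\begin{definition}
A \emph{match} with error $\eta\le1/2$ consists of $\lceil2\gamma^{-2}\ln(1/\eta)\rceil$ duels between the same two arms. It is won by the arm that wins more of them, with ties broken arbitrarily.
\end{definition}

By the Azuma--Hoeffding inequality, the better arm wins a match with probability at least $1-\eta$, conditionally on $\theta$ and the past. In that case we call the match \emph{correct}.

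\begin{definition}
For $\B\subseteq\A$, a \emph{cell} of $\B$ is a connected component of the complement in $\R^d$ of the hyperplanes $(a-b)^\perp$, for distinct $a,b\in\B$. Each cell induces a strict ranking $\succ$ of $\B$. Given probability weights $w$ on the cells, $w(a\succ b)$ is the total weight of the cells that rank $a$ above $b$. A cell is \emph{central} if $w(a\succ b)\ge1/(d+1)$ whenever that cell ranks $a$ above $b$.
\end{definition}

Since $m$ hyperplanes cut $\R^d$ into at most $(m+1)^d$ parts, $\B$ has at most $|\B|^{2d}$ cells. We write $\Gamma_\theta$ for the cell containing $\theta$. To \emph{update} the weights with a match means to double the weight of every cell that agrees with its result and then renormalize. The logarithms of these weights play the role of CTB's scores.

The next two lemmas follow from classical convexity results and are proved in the appendix. The second says that a few of a polytope's own constraints describe it well; see \citet{rsw} for a closely related statement.

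\begin{lemma}\label{lem:central}
For any weights, a central cell exists.
\end{lemma}

\begin{lemma}\label{lem:few}
Let $\mathcal F$ be a finite family of affine functions on $\R^n$ such that $P=\{z:f(z)\ge0\text{ for all }f\in\mathcal F\}$ is bounded, and let $\delta\in(0,1]$. There is a subfamily of at most $C\delta^{-(n-1)/2}$ functions such that the set $Q\supseteq P$ on which they are all nonnegative has the following properties. If $P$ is empty, so is $Q$. Otherwise $\vol Q\le(1+\delta)^n\vol P$, and there is a point $z_0\in P$ such that every affine $f$ that is nonnegative on $P$ satisfies
\begin{equation}\label{eq:few}
-\delta f(z_0)\le f(z)\le(2n+1)f(z_0)\qquad\text{for all }z\in Q.
\end{equation}
\end{lemma}

To apply this lemma we represent $\theta$ by $z_\theta=\theta/\|\theta\|_\infty$. This point lies on one of the $2d$ facets of $[-1,1]^d$, which we call \emph{faces} and regard as polytopes in $\R^n$. It ranks the arms as $\theta$ does, it satisfies $1\le\|z_\theta\|_2\le\sqrt d$, and its density on each face is at most $C$.

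\begin{definition}\label{def:lists}
Let $x\in\B$, let $D$ be a polytope contained in a face, and let $h\ge1$. Apply Lemma~\ref{lem:few} with $\delta=h^{-\alpha}$ to the inequalities defining $D$ together with the functions $z\mapsto z\cdot(x-b)$, $b\in\B\setminus\{x\}$. Let $L(x,\B,D,h)$ be the set of arms $b$ whose functions are selected. For $h=1,2,4,\dots$, the \emph{challenger list} of $x$ is
\[
L_h(x,\B)=\bigcup_{\text{faces }F}\ \bigcup_{h'=1,2,4,\dots,h}L(x,\B,F,h')\quad\text{if }h<|\B|,
\]
and $L_h(x,\B)=\B\setminus\{x\}$ otherwise.
\end{definition}

Both $L(x,\B,D,h)$ and $L_h(x,\B)$ contain at most $Ch$ arms, and $L_h(x,\B)$ grows with $h$. From now on, subscripts $h$ and sums over $h$ range over powers of two.

\subsection{Challenging The Leader}

CTL compares any pair on which the weights are divided. When there is no such pair, it tests the arm they favor against that arm's challenger lists.

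\begin{algo}[CTL]
Give the cells of $\A$ equal weights. Give each arm $x$ an infinite queue, formed by concatenating $L_1(x,\A),L_2(x,\A),L_4(x,\A),\dots$. Repeat the following, using matches with error $1/10$.
\begin{description}
\item[Step 1.] If some pair satisfies $1/3\le w(a\succ b)\le2/3$, play a match between $a$ and $b$.
\item[Step 2.] Otherwise, the \emph{leader} is the arm $x$ with $w(x\succ a)>2/3$ for all $a\ne x$. Play $x$ against the first entry of its queue. Remove that entry if $x$ has now won more than half of the Step~2 matches played for it.
\item[Step 3.] Update the weights with the match just played.
\end{description}
\end{algo}

The leader exists. Any three sets of weight greater than $2/3$ share a cell, so the tournament defined by $w(a\succ b)>2/3$ has no cycle of length three and is therefore transitive.

\subsection{Challenging The Incumbent}

For utility-based regret we work with finer and finer subsets of the arms. Fix $\B_1\subseteq\B_2\subseteq\B_4\subseteq\dots\subseteq\A$ such that every arm is within distance $h^{-2}$ of $\B_h$, $|\B_h|\le(3h^2)^d$, and $\B_h=\A$ for $h\ge N$. For $h<N$, successive maximal $h^{-2}$-separated subsets have these properties.

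When $d\ge6$, CTI begins with a \emph{survey}, which locates $\theta$ roughly. It has a parameter $\sigma\ge2$, a power of two. For a cell $\Gamma$ of $\B_\sigma$ and a face $F$, apply Lemma~\ref{lem:few} with $\delta=1$ to the inequalities defining $F$ together with the functions $z\cdot(a-b)$ for all pairs with $a\succ b$ in $\Gamma$. The pairs selected, over all faces, are the \emph{test pairs} of $\Gamma$. Their number is at most a constant $k_0$ depending only on $d$. We say that $\Gamma$ \emph{fits} $\theta$ if $\theta$ orders every test pair as $\Gamma$ does. A \emph{test} of $\Gamma$ plays one match with error $1/(10(d+1)k_0)$ on each test pair. It \emph{passes} if all the results agree with $\Gamma$, and otherwise it \emph{fails}.

\begin{algo}[Survey]
Give the $M$ cells of $\B_\sigma$ equal weights. Let $K$ be the least integer with $3(d+1)(1+\ln M)9^{-K}\le\sigma^{-2}$. Repeat the following.
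\begin{description}
\item[Step 1.] Choose a central cell $\Gamma$ and test it.
\item[Step 2.] If the test fails, update the weights with one match that contradicted $\Gamma$.
\item[Step 3.] If it passes, keep testing $\Gamma$, without updates, until passes minus failures in this iteration equals $0$ or $K$. In the latter case, stop and return $\Gamma$.
\end{description}
\end{algo}

The returned cell is used to enlarge the challenger lists. For each face $F$, let $D_F$ be the set of $z\in F$ with $z\cdot(a-b)\ge0$ for all of its test pairs $a\succ b$. If $D_F$ is nonempty, let $z_F$ be the point $z_0$ that Lemma~\ref{lem:few} provided for this cell and face. Put $s_h=1/\min\{h,\sigma\}$. Group the arms $a\in\B_\sigma$ by the value of $\lfloor z_F\cdot a/s_h\rfloor$, and let $E_{F,h}$ contain one arm from each group, so that $|E_{F,h}|\le C/s_h$. For $x\in\B_h$ define
\begin{equation}\label{eq:plus}
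L_h^+(x)=L_h(x,\B_h)\ \cup\bigcup_{F:\,D_F\ne\emptyset}\ \bigcup_{e\in E_{F,h}}
L\bigl(x,\ \B_h,\ \{z\in D_F:z\cdot(x-e)\le3ds_h\},\ s_hh\bigr).
\end{equation}
This list still has at most $Ch$ arms. When $d\le5$ there is no survey, and we put $s_h=1$ and $L_h^+(x)=L_h(x,\B_h)$.

\begin{algo}[CTI]
If $d\ge6$, run the survey. Let the \emph{incumbent} $x$ be any arm of $\B_1$. Then play rounds $h=1,2,4,\dots$. At the start of round $h$, let $\mathcal V$ be the set of all cells of $\B_h$, and repeat the following while $\mathcal V$ is nonempty.
\begin{description}
\item[Step 1.] Choose a central cell for the uniform weights on $\mathcal V$, and let $y$ be its top arm.
\item[Step 2.] If $y\ne x$, play $x$ against $y$. If $x$ wins, delete from $\mathcal V$ the cells with $y\succ x$ and begin the next iteration. If $y$ wins, it becomes the incumbent $x$.
\item[Step 3.] Play $x$ against each arm of $L_h^+(x)$. If $x$ wins all these matches, end the round. Otherwise choose an arm $b$ that won, and delete from $\mathcal V$ the cells with $x\succ b$.
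\end{description}
\end{algo}

By centrality, each deletion removes at least a fraction $1/(d+1)$ of $\mathcal V$, whether or not the matches are correct. Round $h$ therefore has $O(\log 2h)$ iterations and at most $m_h=\lceil Ch\log 2h\rceil$ matches. We play these with error $1/(2h^2m_h)$. Then round $h$ has at most
\[
\ell_h=C\gamma^{-2}h\log^2(2h)
\]
duels, and all its matches are correct with conditional probability at least $1-h^{-2}$.

\paragraph{Choice of $\sigma$:} A larger $\sigma$ makes the survey more costly and the later rounds cheaper. We take the least power of two $\sigma\ge2$ with $\sigma\ge\ln^6N$ when $d=6$, and with $\sigma\ge N$ when $d\ge7$.

\section{Theoretical Results}\label{sec:upper}

In this section we bound the regret of both algorithms. The difficulty is that the arm being challenged depends on $\theta$ through noisy data, so we cannot treat $\theta$ as uniform given that arm. We avoid conditioning by bounding the chance that a list is misleading for all arms at once. This loses no factor of $N$, because the error for each arm is proportional to the volume on which that arm is best.

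Say that $x$ \emph{survives} a list if it has larger utility than every arm on it. Let $U_h(x,\B)$ be the set of $\theta$ for which $x$ survives $L_h(x,\B)$ but is not the best arm of $\B$. This set shrinks as $h$ grows and is empty for $h\ge|\B|$.

\begin{lemma}\label{lem:lists}
We have $\sum_{x\in\B}\nu(U_h(x,\B))\le Ch^{-\alpha}$. Moreover, if $\theta\in U_h(x,\B)$, then $\max_{b\in\B}\theta\cdot(b-x)\le2\sqrt d\,h^{-\alpha}$.
\end{lemma}

\begin{proof}
We may assume $h<|\B|$. Fix a face $F$, put $\delta=h^{-\alpha}$, and let $P_x\subseteq Q_x$ be the sets from Lemma~\ref{lem:few} used to define $L(x,\B,F,h)$. Then $P_x$ is the part of $F$ on which $x$ is best in $\B$, so $\sum_x\vol P_x=\vol F$. If $\theta\in U_h(x,\B)$ and $z_\theta\in F$, then $z_\theta\in Q_x\setminus P_x$. Now
\[
\sum_x\vol(Q_x\setminus P_x)\le\bigl((1+\delta)^n-1\bigr)\vol F\le C\delta,
\]
and summing over faces proves the first claim. For the second, let $b$ be the best arm of $\B$ and apply \eqref{eq:few} to $f(z)=z\cdot(x-b)$. This gives $\theta\cdot(b-x)\le z_\theta\cdot(b-x)\le\delta\,z_0\cdot(x-b)\le2\sqrt d\,\delta$.
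\end{proof}

We use two elementary facts repeatedly. First, suppose the cells that order a pair differently from $\theta$ have total weight $q$. An update with a match on that pair divides $w(\Gamma_\theta)$ by $1-q/2$ if the match is correct, and by $1+q$ if it is not. Hence
\begin{equation}\label{eq:update}
\ln w(\Gamma_\theta)\text{ rises by at least }q/2\text{ in the first case, and falls by at most }\min\{q,\ln2\}\text{ in the second.}
\end{equation}
The second fact is proved in the appendix.

\begin{lemma}\label{lem:walk}
Suppose a process starts at $0$ and takes steps $\pm1$, each of which is $+1$ with conditional probability at least $9/10$. It may be paused or stopped depending on the past. For each integer $K\ge1$, it reaches $-K$ with probability at most $9^{-K}$, and the expected number of steps it takes up to its first visit to $K$ is at most $5K/4$.
\end{lemma}

\subsection{Binary Regret}

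Define $W(\theta)=\sum_h\sum_{x\in\A}h\,\one\{\theta\in U_h(x,\A)\}$.

\begin{lemma}\label{lem:ctl}
CTL satisfies $\E[R^b\mid\theta]\le C\gamma^{-2}(\log N+W(\theta))$.
\end{lemma}

\begin{proof}
Condition on $\theta$. Call a match \emph{informative} if it is played in Step~1, or in Step~2 against an arm better than the leader. Let $J$ be the number of informative matches. By \eqref{eq:update}, every match raises $\ln w(\Gamma_\theta)$ by at least $0.9q/2-0.1q=0.35q$ in conditional expectation. In an informative match $q\ge1/3$, so this is at least $1/9$. The process $\ln w(\Gamma_\theta)$ starts at $-2d\ln N$ or higher and is never positive. Hence $\E J\le18d\ln N$.

An update changes each ratio $w(a\succ b)/w(b\succ a)$ by a factor of at most $2$. The leader's ratio against every other arm exceeds $2$, so after one update it still exceeds $1$. Two consecutive Step~2 matches therefore have the same leader, and at most $J+1$ distinct arms ever lead.

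Matches in which the best arm leads have no regret. It remains to count those in which a suboptimal leader $x$ plays a worse arm. Let $\tau(x)$ be the least $h$ for which $L_h(x,\A)$ contains an arm better than $x$. Since the lists are nested,
\[
\tau(x)=1+\sum_h h\,\one\{\theta\in U_h(x,\A)\}.
\]
Condition on the history at the time $x$ first leads. By Lemma~\ref{lem:walk}, a queue entry worse than $x$ is played at most $5/4$ times in expectation once it is reached. An entry better than $x$ is ever removed with conditional probability at most $1/9$. Each list $L_h(x,\A)$ with $h\ge\tau(x)$ contains a better arm, so the queue reaches the list with $h=2^k\tau(x)$ with probability at most $9^{-k}$. The expected number of matches in which $x$ leads against a worse arm is thus at most
\[
C\sum_{h\le\tau(x)}h+C\sum_{k\ge1}9^{-k}2^k\tau(x)\le C\tau(x).
\]
Summing over suboptimal arms bounds the expected total by
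\[
C\sum_x\Pr(x\text{ ever leads})\,\tau(x)\le C\bigl(\E J+1+W(\theta)\bigr).
\]
Each match has $O(\gamma^{-2})$ duels, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upbin}
For every set of $N$ arms, CTL has $\E[R^b]\le C\gamma^{-2}\log N$ if $d\le4$, and $\E[R^b]\le C\gamma^{-2}N^{(d-4)/(d-2)}$ if $d\ge5$. In the latter case, for each $\epsilon\in(0,1)$, all $\theta$ outside a set of prior probability $\epsilon$ satisfy
\[
\E[R^b\mid\theta]\le C\gamma^{-2}\bigl(\log N+\epsilon^{-(d-2)/2}\bigr).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lists} gives $\E W\le C\sum_{h<N}h^{1-\alpha}$. For $d\le4$ we have $\alpha\ge1$ and the sum is $O(\log N)$. For $d\ge5$ it is $O(N^{1-\alpha})$, and $1-\alpha=(d-4)/(d-2)$. For the last claim let $u\ge1$. A union bound for the terms with $h>u$, and Markov's inequality for the others, give
\[
\nu(W>u)\le C\sum_{h>u}h^{-\alpha}+\frac Cu\sum_{h\le u}h^{1-\alpha}\le Cu^{-\alpha}.
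\]
Take $u=C\epsilon^{-1/\alpha}$. All three claims now follow from Lemma~\ref{lem:ctl}.
\end{proof}

So even when the mean is polynomial in $N$, most users have logarithmic regret.

\subsection{Utility-Based Regret}

The next two lemmas concern the survey and are needed only for $d\ge6$.

\begin{lemma}\label{lem:survey}
For every $\theta$, the survey uses $O(\gamma^{-2}\log\sigma)$ duels in expectation, and the cell it returns fits $\theta$ with probability at least $1-\sigma^{-2}$.
\end{lemma}

\begin{proof}
All matches of a test are correct with conditional probability at least $1-\eta$, where $\eta=1/(10(d+1))$. In that event the test passes exactly when the cell fits. Call an iteration \emph{good} if its cell fits $\theta$, and \emph{bad} otherwise. Apply Lemma~\ref{lem:walk} to passes minus failures in a good iteration, and to its negative in a bad one. A good iteration uses $O(K)$ tests in expectation and ends the survey with probability at least $\frac9{10}\cdot\frac89=\frac45$. A bad iteration uses $O(1)$ tests in expectation and ends the survey with probability at most $9^{-K}$. In particular, the expected number of good iterations is at most $5/4$.

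Each iteration makes at most one update, so it lowers $\ln w(\Gamma_\theta)$ by at most $\ln2$. If the first test of a bad iteration has only correct matches, the update uses a pair that the central cell orders differently from $\theta$. For this pair $q\ge1/(d+1)$. By \eqref{eq:update}, a bad iteration raises $\ln w(\Gamma_\theta)$ in conditional expectation by at least
\[
\frac{1-\eta}{2(d+1)}-\eta\ln2\ge\frac1{3(d+1)}.
\]
Since $\ln w(\Gamma_\theta)$ starts at $-\ln M$ and is never positive, and $\frac54\ln2<1$, the expected number of bad iterations is at most $3(d+1)(1+\ln M)$. The probability bound follows from the choice of $K$. The bound on duels follows because $\ln M$ and $K$ are $O(\log\sigma)$.
\end{proof}

\begin{lemma}\label{lem:sharp}
Suppose the returned cell fits $\theta$ and $x\in\B_h$ survives $L_h^+(x)$. Then
\[
\max_{b\in\B_h}\theta\cdot(b-x)\le6d\,s_h^{1-\alpha}h^{-\alpha}.
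\]
\end{lemma}

\begin{proof}
Write $s=s_h$, and let $F$ be a face containing $z_\theta$. Since the cell fits, $z_\theta\in D_F$. Let $b$ be the best arm of $\B_h$. Choose $a\in\B_\sigma$ within distance $\sigma^{-2}\le s$ of $b$, and let $e\in E_{F,h}$ represent the group of $a$. The returned cell ranks all of $\B_\sigma$, so one of the functions $\pm z\cdot(a-e)$ is nonnegative on the polytope $P$ from which $z_F$ was obtained. The set $D_F$ lies in the corresponding $Q$. By \eqref{eq:few}, $|z\cdot(a-e)|\le(2n+1)|z_F\cdot(a-e)|\le(2n+1)s$ on $D_F$. Therefore
\begin{equation}\label{eq:close}
|z\cdot(b-e)|\le(2n+1+\sqrt d)\,s\le3ds\qquad\text{for all }z\in D_F.
\end{equation}

Let $D=\{z\in D_F:z\cdot(x-e)\le3ds\}$. We have $z_\theta\cdot(x-e)\le z_\theta\cdot(b-e)\le3ds$, so $z_\theta\in D$. By \eqref{eq:plus}, $x$ survives $L(x,\B_h,D,sh)$. Hence $z_\theta$ lies in the set $Q$ used to define that list. In particular this $Q$ is nonempty, and \eqref{eq:few} holds with $\delta=(sh)^{-\alpha}$ and some $z_0\in D$. Applying it to $f(z)=z\cdot(x-b)$ and using \eqref{eq:close},
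\[
\theta\cdot(b-x)\le z_\theta\cdot(b-x)\le\delta\bigl(z_0\cdot(x-e)+z_0\cdot(e-b)\bigr)\le6ds\,(sh)^{-\alpha}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:uputil}
For every set of $N\ge3$ arms, CTI has $\E[R^u]\le C\gamma^{-2}$ if $d\le5$, $\E[R^u]\le C\gamma^{-2}\log\log N$ if $d=6$, and $\E[R^u]\le C\gamma^{-2}\log N$ if $d\ge7$.
\end{theorem}

\begin{proof}
Let $x_h$ be the incumbent at the end of round $h$, and let $U_h=\bigcup_{x\in\B_h}U_h(x,\B_h)$. The set $U_h$ does not depend on any observation. It is empty for $h\ge N$, and $\nu(U_h)\le Ch^{-\alpha}$ by Lemma~\ref{lem:lists}.

Suppose all matches of round $h$ are correct. Then $\Gamma_\theta$ is never deleted, so the round ends in Step~3 and $x_h$ survives $L_h^+(x_h)$. This holds whichever incumbent the round began with. The best arm of $\B_h$ has gap at most $h^{-2}$. If $\theta\notin U_h$, then $x_h$ is that arm. If $\theta\in U_h$, then $x_h$ falls short of it by at most $Ch^{-\alpha}$, by Lemma~\ref{lem:lists}. For $d\ge6$, Lemma~\ref{lem:sharp} improves this to $Cs_h^{1-\alpha}h^{-\alpha}$ unless the survey's cell does not fit. That exception has probability at most $\sigma^{-2}\le s_h^{1-\alpha}$ for each $\theta$. Adding $2h^{-2}$ for the possibility of an incorrect match, we obtain in every dimension
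\begin{equation}\label{eq:gap}
\E g(x_h)\le3h^{-2}+Cs_h^{1-\alpha}h^{-2\alpha}\,\one\{h<N\}.
\end{equation}

Every duel of round $2h$ involves the current incumbent. If all matches of that round are correct, the incumbent's utility never falls, so each duel has regret at most $g(x_h)$. The expected regret of round $2h$ is therefore at most
\begin{equation}\label{eq:round}
\ell_{2h}\bigl(\E g(x_h)+h^{-2}\bigr).
\end{equation}
Round $1$ has regret at most $2\ell_1$. Summing, the expected regret of all rounds is at most
\[
C\gamma^{-2}\Bigl(1+\sum_{h<N}s_h^{1-\alpha}\,h^{1-2\alpha}\log^2(2h)\Bigr).
\]

We claim that the sum is $O(1)$. If $d\le5$, then $s_h=1$ and $\alpha\ge2/3$, so the series converges. If $d\ge6$, the terms with $h\le\sigma$ equal $h^{-\alpha}\log^2(2h)$ and have a bounded sum. For $d\ge7$ there are no other terms. For $d=6$ we have $\alpha=1/2$, and the other terms sum to at most $C\sigma^{-1/2}\log^3N\le C$. This proves the claim. For $d\ge6$, the survey adds regret $O(\gamma^{-2}\log\sigma)$ by Lemma~\ref{lem:survey}.
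\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that none of these rates can be improved. In this section the better arm wins each duel with probability exactly $p$, and $N$ exceeds a constant depending only on $d$.

We use two standard facts about mutual information. Given the past, one duel carries at most $\mathrm{KL}(p\,\|\,1/2)\le\gamma^2$ nats about $\theta$. Also, suppose two random variables have mutual information at most $I$, and an event has probability at most $\epsilon<1$ under the product of their marginals. Then the data processing inequality shows that its true probability is at most
\begin{equation}\label{eq:fano}
\frac{I+\ln2}{\ln(1/\epsilon)}.
\end{equation}

\begin{lemma}\label{lem:circle}
For every $d\ge2$, $V^b(N,p)\ge c\gamma^{-2}\log N$ and $V^u(N,p)\ge c\gamma^{-2}$.
\end{lemma}

\begin{proof}
Space the arms evenly on the unit circle in the first two coordinates. The projection of $\theta$ onto that plane has a uniform angle $\phi$ and an independent length $\lambda$, and the observations depend on $\theta$ only through $\phi$. By \eqref{eq:fano}, the probability that an arm pulled at time $t+1$ is within angle $\pi\epsilon$ of $\phi$ is at most $(\gamma^2t+\ln2)/\ln(1/(2\epsilon))$.

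With $\epsilon=1/N$, this shows that the best arm is pulled with probability at most $1/2$ while $t\le c\gamma^{-2}\log N$. With $\epsilon=1/100$, it shows that for $t\le\gamma^{-2}$ the expected regret at time $t+1$ is at least $\frac12\E[\lambda](\cos(\pi/N)-\cos(\pi/100))\ge c$.
\end{proof}

The remaining bounds hide a few good arms among many. The following lemma bounds the time needed to find them.

\begin{lemma}\label{lem:hidden}
Let a random variable $\xi$ determine two preference vectors $\theta^0,\theta^1$ and a set of arms $G$, such that $\theta^0$ and $\theta^1$ rank $\A\setminus G$ identically. Suppose each arm lies in $G$ with probability at most $\mu$. Fix a policy, and consider its first $\lfloor1/(\gamma^2\mu)\rfloor$ duels. Suppose that under $\theta^0$ their history has mutual information at most $I$ with $\xi$. Then under $\theta^1$, the expected number of these duels that involve no arm of $G$ is at least
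\[
\gamma^{-2}\bigl(2^{-12}e^{-4I}/\mu-1\bigr).
\]
\end{lemma}

\begin{proof}
Put $m_0=1/(64\gamma^2)$ and $T_0=\lfloor m_0e^{-4I}/(32\mu)\rfloor$. Let $m$ be the number of the first $T_0$ duels that involve $G$. If the history were independent of $\xi$, then $m$ would have mean at most $2T_0\mu$, and $\{m\ge m_0\}$ would have probability at most $e^{-4I}/16$. By \eqref{eq:fano}, this event has probability at most $1/4$ under $\theta^0$.

Stop the history after $T_0$ duels or, if it comes first, when the policy selects the pair that brings the count to at least $m_0$, before that outcome is seen. The event $\{m\ge m_0\}$ is determined by $\xi$ and the stopped history. This history contains fewer than $m_0$ outcomes whose laws differ under $\theta^0$ and $\theta^1$. If $\gamma>1/8$ it contains none, and the two laws coincide. Otherwise their Kullback--Leibler divergence is at most $m_0\gamma\ln\frac{1+\gamma}{1-\gamma}\le3/64$, and by Pinsker's inequality their total variation distance is less than $1/4$.

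So under $\theta^1$ we have $m<m_0$ with probability at least $1/2$. The expected number of duels that avoid $G$ is then at least $(T_0-m_0)/2$. This implies the claim, since $(1+m_0)/2\le\gamma^{-2}$.
\end{proof}

For $d\ge3$, write a preference vector with positive first coordinate as
\[
\theta=\frac{(1,\rho\,\omega)}{\sqrt{1+\rho^2}},\qquad \rho\ge0,\quad\omega\in S^{d-2}.
\]
Under $\nu$ conditioned on this hemisphere, $\omega$ is uniform and independent of $\rho$, and $\rho$ has a positive continuous density on $(0,\infty)$. For unit vectors, $\omega\cdot v=1-\|\omega-v\|^2/2$. A cap of Euclidean radius $r\le2$ in $S^{d-2}$ has probability $\Theta(r^{d-2})$.

The next construction uses points in convex position, as in \citet{dasgupta}, with widely separated scales that make comparisons uninformative, as in \citet{klmz}.

\begin{theorem}\label{thm:lowbin}
For $d\ge3$ there are $N$ arms and an event of prior probability at least $cN^{-2/(d-2)}$, conditional on which every policy has expected binary regret at least $c\gamma^{-2}N$. In particular, $V^b(N,p)\ge c\gamma^{-2}N^{(d-4)/(d-2)}$.
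\end{theorem}

\begin{proof}
Choose $v_1,\dots,v_{N-1}\in S^{d-2}$ at pairwise distances at least $4r$, where $r=cN^{-1/(d-2)}\le1/4$. The arms are
\[
A_0=0,\qquad A_j=(r^2/4)^j\,(-1,v_j)\quad(1\le j<N).
\]
Let $\mathcal E_j$ be the event that $\|\omega-v_j\|\le r$ and $1+r^2\le\rho\le1+2r^2$. These events are disjoint and equally likely. Their union has probability at least $cNr^{d-2}r^2\ge cN^{-2/(d-2)}$.

On $\mathcal E_j$ we have $\rho\,\omega\cdot v_j\ge(1+r^2)(1-r^2/2)>1$. For $i\ne j$ we have $\|\omega-v_i\|\ge3r$, and so $-3\le\rho\,\omega\cdot v_i-1\le-r^2$. Thus $A_j$ is best, and the other arms appear in the order $A_0\succ A_{N-1}\succ\dots\succ A_1$. This is also their order under $\theta^0=(1,0,\dots,0)$.

Apply Lemma~\ref{lem:hidden} with $\xi=\theta^1$ drawn from $\nu$ conditioned on $\bigcup_j\mathcal E_j$, with $G=\{A_j\}$ on $\mathcal E_j$, and with $\mu=1/(N-1)$. Since $\theta^0$ is constant, $I=0$. The conditional regret is at least $\gamma^{-2}(2^{-12}(N-1)-1)$.
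\end{proof}

For utility-based regret we place one arm at the apex of a round cone and the others on its rim. Duels between rim arms reveal $\omega$ but say nothing about $\rho$. They are costly for users with small $\rho$, and users with $\rho$ slightly above $1$ need them.

\begin{theorem}\label{thm:lowutil}
$V^u(N,p)\ge c\gamma^{-2}\log\log N$ if $d=6$, and $V^u(N,p)\ge c\gamma^{-2}\log N$ if $d\ge7$.
\end{theorem}

\begin{proof}
Choose distinct $v_1,\dots,v_{N-1}\in S^{d-2}$ such that every point of $S^{d-2}$ is within $r=CN^{-1/(d-2)}$ of one of them. The arms are $A_0=0$ and the \emph{rim arms} $A_j=\frac12(-1,v_j)$. Arm $A_j$ has utility
\[
\frac{\rho\,\omega\cdot v_j-1}{2\sqrt{1+\rho^2}}.
\]
Fix a policy with $\E[R^u]<\infty$.

For $0<\rho\le1/2$, arm $A_0$ is best, every rim arm has gap at least $1/5$, and the ranking depends only on $\omega$. Let $B$ be the expected number of duels between two rim arms for such $\rho$ and uniform $\omega$, and put $I=\gamma^2B$. These values of $\rho$ have constant prior probability, so
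\begin{equation}\label{eq:low1}
\gamma^2\,\E[R^u]\ge cI.
\end{equation}
For such $\rho$, a duel involving $A_0$ carries no information about $\omega$. By the chain rule, the history has mutual information at most $I$ with $\omega$.

Now let $\rho=1+\delta$ with $2r^2\le\delta\le1$. The $v_j$ nearest to $\omega$ satisfies $\rho\,\omega\cdot v_j-1\ge\delta-r^2\ge\delta/2$, so the best utility is at least $\delta/9$. Let $G$ be the set of arms with positive utility. A duel that avoids $G$ has regret at least $\delta/9$. If $A_j\in G$, then $\omega\cdot v_j>1-\delta$. Hence each arm lies in $G$ with probability at most $\mu=C\delta^{(d-2)/2}$, where we take $C$ large enough that $\mu\ge1/N$. Outside $G$, the arms are almost surely ranked as they are at $\rho=1/2$.

Apply Lemma~\ref{lem:hidden} with $\xi=\omega$, and with $\theta^0$ and $\theta^1$ given by $\rho=1/2$ and $\rho=1+\delta$. The expected regret given $\rho=1+\delta$ is at least
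\[
\frac{\delta}{9\gamma^2}\bigl(c\,e^{-4I}\delta^{-(d-2)/2}-1\bigr).
\]
The density of $\rho$ is bounded below on $[1,2]$, so integrating gives
\begin{equation}\label{eq:low2}
\gamma^2\,\E[R^u]\ge c\,e^{-4I}S-C,\qquad\text{where } S=\int_{2r^2}^1\delta^{\,2-d/2}\,d\delta.
\end{equation}
If $I\ge\frac18\ln S$, then \eqref{eq:low1} gives $\gamma^2\E[R^u]\ge c\ln S$. Otherwise \eqref{eq:low2} gives $\gamma^2\E[R^u]\ge c\sqrt S-C$, which is also at least $c\ln S$ for large $S$. Finally, $S\ge c\log N$ if $d=6$, and $S\ge cN^{(d-6)/(d-2)}$ if $d\ge7$.
\end{proof}

Theorems~\ref{thm:upbin}, \ref{thm:uputil}, \ref{thm:lowbin} and~\ref{thm:lowutil}, together with Lemma~\ref{lem:circle}, give our main result.

\begin{theorem}\label{thm:main}
For each $d\ge2$ there is an $N_0$ such that, for all $N\ge N_0$ and all $p\in(1/2,1]$,
\[
(2p-1)^2\,V^u(N,p)=
\begin{cases}\Theta(1),&d\le5,\\ \Theta(\log\log N),&d=6,\\ \Theta(\log N),&d\ge7,\end{cases}
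\]
and
\[
(2p-1)^2\,V^b(N,p)=
\begin{cases}\Theta(\log N),&d\le4,\\ \Theta\bigl(N^{(d-4)/(d-2)}\bigr),&d\ge5.\end{cases}
\]
The implied constants depend only on $d$.
\end{theorem}

The same proofs apply when the horizon is limited and the number of arms is not.

\begin{corollary}
Fix $d$ and $p$, and let $T$ be known and sufficiently large. Over arm sets of unrestricted size, the worst-case optimal Bayesian utility-based regret up to time $T$ is $\gamma^{-2}$ times $\Theta(1)$ for $d\le5$, $\Theta(\log\log T)$ for $d=6$, and $\Theta(\log T)$ for $d\ge7$.
\end{corollary}

\begin{proof}
Run CTI with $T$ in place of $N$ in the choice of $\sigma$. The survey, round $1$, and the rounds $2h$ with $h<T$ are bounded as in Theorem~\ref{thm:uputil}. For $h\ge T$, replace $\ell_{2h}$ by $T$ in \eqref{eq:round}. By \eqref{eq:gap}, these rounds contribute at most $CT\sum_{h\ge T}(h^{-2}+s_h^{1-\alpha}h^{-2\alpha})$. This is $O(1)$, because $\alpha\ge1/2$ for $d\le6$, and $s_h\le1/T$ for $d\ge7$.

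For the lower bound when $d\le5$, Lemma~\ref{lem:circle} uses only the first $\gamma^{-2}+1$ duels. When $d\ge6$, repeat the proof of Theorem~\ref{thm:lowutil} with $N=\lfloor\gamma^2T\rfloor$, letting $B$ count only the first $T$ duels. Since $\mu\ge1/N$, Lemma~\ref{lem:hidden} involves no later duel.
\end{proof}

\section{Conclusion}

We have determined, in every fixed dimension, how much linear dependence between arms reduces Bayesian weak regret. For binary regret it replaces $N$ by $\log N$ up to dimension four, and saves a factor $N^{2/(d-2)}$ beyond. For utility-based regret it removes the dependence on $N$ entirely up to dimension five, and leaves $\log\log N$ in dimension six and $\log N$ beyond.

The results have limits. Our constants grow at least exponentially with $d$, and the algorithms store a weight for each cell. Unlike CTB, they need a lower bound on $p$. This bound must hold for all $\theta$, which covers the Bayesian model of \citet{cf} but excludes logit and probit noise, under which nearly tied arms are hard to order. Finally, the arms in Theorem~\ref{thm:lowbin} have exponentially different lengths, so binary regret can be much smaller for features of bounded precision. The arms in Theorem~\ref{thm:lowutil} use no such scaling.

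\appendix
\section*{Appendix A.}

\subsection*{Proof of Lemma~\ref{lem:central}}

Consider the open halfspaces $\{v\in\R^d:v\cdot(a-b)>0\}$ for which $w(a\succ b)>d/(d+1)$. Any $d+1$ of them share a cell, by a union bound. By Helly's theorem they all have a common point. Their intersection is open, so it meets some cell $\Gamma$, and hence contains it. If $\Gamma$ ranks $a$ above $b$, then the halfspace for $b\succ a$ is not in the family. So $w(b\succ a)\le d/(d+1)$, and $\Gamma$ is central. \qed

\subsection*{Proof of Lemma~\ref{lem:few}}

If $P$ is empty, Helly's theorem gives at most $n+1$ of the constraints with empty intersection. Otherwise let $k=\dim P$, and let $B^k$ be the unit ball of $\R^k\times\{0\}$. By John's theorem we may assume, after an affine change of coordinates, that $B^k\subseteq P\subseteq nB^k$. Take $z_0=0$.

We use the following theorem of \citet{dudley}. If $k\ge2$, every convex body in $nB^k$ is contained in a polytope that has at most $C\delta^{-(k-1)/2}$ facets and lies within Hausdorff distance $\delta$ of the body. Let $P'$ be such a polytope for $P$, or let $P'=P$ if $k\le1$. Then
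\[
P\subseteq P'\subseteq P+\delta B^k\subseteq(1+\delta)P.
\]
Counting $2(n-k)$ inequalities for its affine hull, $P'$ is described in $\R^n$ by at most $C\delta^{-(n-1)/2}$ inequalities. Each is valid on $P$. By Farkas' lemma and Carath\'eodory's theorem, each is therefore implied by at most $n+1$ constraints from $\mathcal F$. Select all of these constraints. Then $Q\subseteq(1+\delta)P$, which gives the volume bound.

Let $f$ be affine and nonnegative on $P$, and write $z\in Q$ as $(1+\delta)v$ with $v\in P$. Since $-v/n\in P$, we have $0\le f(-v/n)=f(0)-(f(v)-f(0))/n$. Hence $0\le f(v)\le(n+1)f(0)$. Substituting into $f(z)=(1+\delta)f(v)-\delta f(0)$ gives \eqref{eq:few}. \qed

\subsection*{Proof of Lemma~\ref{lem:walk}}

Let $Z_j$ be the position at time $j$, and let $S_j$ be the number of steps taken by then. Since $\frac9{10}\cdot\frac19+\frac1{10}\cdot9=1$, the process $9^{-Z_j}$ is a nonnegative supermartingale, and the maximal inequality gives the first claim. The process $Z_j-\frac45S_j$ is a submartingale. If we stop it when $Z$ first reaches $K$, then $\frac45\E S_j\le\E Z_j\le K$ for all $j$. Monotone convergence gives the second claim. \qed

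\end{document}
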